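# The Least Volume of a Well Conditioned Submanifold with Homology

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sample size with which Niyogi, Smale and Weinberger find the homology of a $d$-dimensional submanifold is governed by $vol(\mathcal M)/\tau^d$, where $1/\tau$ is the condition number. We ask how large this ratio must be before there is any homology to find. For fixed $k$ and $d\to\infty$, we show that homology in degree $k$ requires at least $(\sqrt3/2)^k-o(1)$ times the volume of $S^k\times S^{d-k}$. The constant is sharp. It is attained by twisted sphere bundles, which are therefore smaller than products of spheres. In particular, the smallest connected submanifold that is not a sphere has $(1+o(1))\sqrt{3\pi d/2}$ times the volume of the round sphere with the same condition number. We also find the sharp constants for hypersurfaces and for codimension $o(d)$.

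## 1 Introduction

Niyogi, Smale and Weinberger [1] recover the homology of a submanifold $\mathcal M$ from a random sample. Once the dimension and the confidence are fixed, their sample size depends on $\mathcal M$ only through $vol(\mathcal M)/\tau^d$. Later work has sharpened their sampling conditions [2] and proved lower bounds using unions of round spheres [3]. Here we study the ratio itself. *How small can it be if $\mathcal M$ has homology in a given degree?*

Measure volume in units of the round $d$-sphere of radius $\tau$. Berger's isoembolic inequality [4] implies that every $\mathcal M$ has volume at least $1$, and Croke [5] showed that volume close to $1$ forces a sphere. The best threshold we know of in arbitrary codimension comes from Nagano's theorem on CAT(1) spaces [6], and is $3/2$ or slightly more. For hypersurfaces, $3/2$ also follows from Chern and Lashof [7]. We show that the true threshold is asymptotic to $\sqrt{3\pi d/2}$. More generally, homology in degree $k$ requires volume of order $d^{k/2}$, and we find the best constant.

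The obvious candidate for a minimizer is a product of round spheres. Products do solve the parallel problem for minimal hypersurfaces of a sphere, according to the preprint [8]. In our problem they are asymptotically optimal when the codimension is at least $2$ and is $o(d)$. With more room, the large sphere can rotate as it travels around the small one, and this saves a factor $(\sqrt3/2)^k$. The lower bound comes from showing that any competitor looks like such a family of rotating unit spheres, and that the condition number limits the rate of rotation.

Our examples use the Clifford sphere bundles of Ferus, Karcher and Münzner [9]. The simplest is the equilateral torus, which is extremal for Loewner's inequality (see [10]). A related line of work minimizes the radius of an enclosing ball under a curvature bound, and embeddings like ours with $k=1$ occur there [11, 12].

## 2 Preliminaries

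Let $\mathcal M\subset\mathbb R^D$ be a smooth compact $d$-dimensional submanifold without boundary. Its condition number is $1/\tau$, where $\tau$ is the largest radius for which the open normal disc bundle is embedded. We write $s_m$ for the volume of the unit $m$-sphere, $\Pi_p$ for the orthogonal projection onto the tangent space $T_p$, and $\mathrm{pr}$ for the nearest point projection onto $\mathcal M$.

We scale so that $\tau\ge1$. By Federer [13], this is equivalent to
$$|(1-\Pi_x)(x'-x)|\le \tfrac12|x'-x|^2\qquad\text{for all }x,x'\in\mathcal M. \tag{1}$$
The map $\mathrm{pr}$ is then defined on the open $1$-neighborhood of $\mathcal M$, and is $(1-a)^{-1}$-Lipschitz on the $a$-neighborhood. If $\nu$ is a unit normal at $p$, then $p+\nu$ is at distance $1$ from $\mathcal M$.

The second fundamental form has norm at most $1$, and $d_{\mathcal M}(p,q)\le2|p-q|$ when $|p-q|\le\frac12$ [1, Section 6]. Hence $\|\Pi_p-\Pi_q\|_{op}\le d_{\mathcal M}(p,q)$, and the sectional curvatures lie in $[-2,1]$. Closed geodesics have length at least $2\pi$ by Fenchel's theorem, so the injectivity radius is at least $\pi$ by Klingenberg's lemma.

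We need a standard estimate on barycenters (compare [14]). If a random point $x\in\mathcal M$ has mean $\bar x$ and variance $1-a^2$ with $a>0$, then
$$\mathrm{dist}(\bar x,\mathcal M)\le1-a. \tag{2}$$
To see this, let $h<1$ be the distance, and let $o$ be the point at height $1$ on a normal ray from $\mathrm{pr}(\bar x)$ through $\bar x$. Then $1\le\mathbb E|x-o|^2=1-a^2+(1-h)^2$.

We also use three known theorems.

**Theorem A** (Bombieri and Simon [15]) *Let $Z$ be a closed $m$-dimensional submanifold of a Euclidean space. If its mod 2 fundamental class is nonzero in its open $\rho$-neighborhood, then $vol(Z)\ge s_m\rho^m$.*

We recall the argument, since we need it mod 2. Let $T$ be a mass minimizing mod 2 chain with boundary $Z$. Then $\int_T\mathrm{div}_T\,\xi\le\int_Z|\xi|$ for vector fields $\xi$. Take $\xi=(x-o)/\max(|x-o|,a)^{m+1}$, where $o\notin Z$ is a point of density one of $T$, and let $a\to0$. This gives $s_m\le vol(Z)/\mathrm{dist}(o,Z)^m$. So $T$ lies within distance $(vol(Z)/s_m)^{1/m}$ of $Z$.

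**Theorem B** (Liokumovich, Lishak, Nabutovsky and Rotman [16]) *A compact metric space covered by $N$ balls of radius $r$ has a finite open cover of multiplicity at most $k+1$ by sets of diameter at most $C_k(Nr^{k+1})^{1/(k+1)}$.*

**Theorem C** (Fefferman, Ivanov, Kurylev, Lassas and Narayanan [17, Theorem 2]) *Let $\mathcal B$ be a compact subset of a Euclidean space, and let $\delta<\rho/C_k$. Suppose each $b\in\mathcal B$ lies on an affine $k$-plane $A_b$ such that $\mathcal B\cap B_\rho(b)$ and $A_b\cap B_\rho(b)$ are within Hausdorff distance $\delta$. Then there is a smooth closed $k$-dimensional submanifold within Hausdorff distance $C_k\delta$ of $\mathcal B$ whose condition number is at most $C_k/\rho$.*

In both statements $C_k$ depends only on $k$.

## 3 An Outline of the Main Results

The first proposition supplies the examples.

**Proposition 3.1** *Let $k\ge1$ and $d\ge2k$, and suppose $2^{k-1}$ divides $d-k+1$. There is a connected $d$-dimensional $\mathcal M$ with $\tau=1$, with $H_k(\mathcal M)\neq0$ over every field, and with*
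$$vol(\mathcal M)=(\sqrt3/2)^k\,s_k\,s_{d-k}.$$

This is proved in Section 3.1. The second proposition, proved in Sections 4 to 6, describes every manifold of comparable volume.

**Proposition 3.2** *Fix $k\ge1$ and $\eta>0$, and let $d$ be sufficiently large. Let $\mathcal M$ be connected, with $\tau\ge1$ and $vol(\mathcal M)\le2^ks_ks_{d-k}$, and let $\mathbb F$ be a field. Then $H_j(\mathcal M;\mathbb F)=0$ for $k<j<d-k$. If $H_k(\mathcal M;\mathbb F)\ne0$, there is a smooth map $f$ from $\mathcal M$ to a closed Riemannian $k$-manifold $Y$ such that*

1. *$vol(Y)\ge(1-\eta)s_k$;*
2. *$vol(f^{-1}(y))\ge s_{d-k}$ for every regular value $y$;*
3. *$\int_{\mathcal M}\|df\|_{op}^k\le(1+\eta)(2/\sqrt3)^k\,vol(\mathcal M)$.*

By the coarea formula, the integral in 3 is at least $\int_Y vol(f^{-1}(y))\,dy$. Passing to a component and rescaling gives the main theorem.

**Theorem 3.1** *For every $k\ge1$ and $\eta>0$ there is a $d_0$ with the following property. Let $\mathcal M$ be a closed submanifold of any Euclidean space, of dimension $d\ge d_0$ and with condition number $1/\tau$. If $H_j(\mathcal M;\mathbb F)\neq0$ for some field $\mathbb F$ and some $j$ with $k\le j\le d/2$, then*
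$$vol(\mathcal M)\ \ge\ (1-\eta)\,(\sqrt3/2)^k\,s_k\,s_{d-k}\,\tau^d .$$
*For no $k$ can $(\sqrt3/2)^k$ be replaced by a larger constant.*

For $k=1$ the proof also controls the fundamental group.

**Theorem 3.2** *The infimum of $vol(\mathcal M)/\tau^d$ over connected closed $d$-dimensional submanifolds that are not homeomorphic to a sphere is*
$$(1-o(1))\,\sqrt3\,\pi\,s_{d-1}=(1+o(1))\sqrt{3\pi d/2}\;s_d\qquad(d\to\infty).$$

### 3.1 Constructing the Examples

Put $m=d-k+1$. Choose symmetric matrices $P_0,\dots,P_k$ on $\mathbb R^{2m}$ that anticommute and square to the identity. For $k=1$, take $\begin{pmatrix}I&0\\0&-I\end{pmatrix}$ and $\begin{pmatrix}0&I\\I&0\end{pmatrix}$. One more matrix can always be obtained by doubling the dimension: replace each $P_i$ by $P_i\oplus(-P_i)$ and adjoin the matrix that swaps the two summands.

For $b\in S^k$, the matrix $P_b=\sum b_iP_i$ is an involution whose fixed space $E_b$ has dimension $m$. Define
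$$\mathcal M=\{(b/\sqrt2,\ v)\ :\ b\in S^k,\ v\in E_b,\ |v|=1\}.$$
This is a bundle of unit $(d-k)$-spheres over $S^k$. It has a section because $m>k$, so $H_k(\mathcal M)\ne0$.

If $e\perp b$ is a unit vector, then $P_e$ maps $E_b$ to $E_b^\perp$. The horizontal lift of $e$ is $(e/\sqrt2,\ P_ev/2)$, which has length $\sqrt3/2$. This gives the stated volume.

It remains to check (1). Let $x=(b/\sqrt2,v)$ and $x'=(b'/\sqrt2,v')$, where $b'=\cos\phi\,b+\sin\phi\,e$. Put $\alpha=\cos(\phi/2)$ and $\beta=\sin(\phi/2)$. Then $v'=\alpha w+\beta P_ew$ for a unit vector $w\in E_b$. With $t=v\cdot w$, we have
$$h:=\tfrac12|x'-x|^2=1+\beta^2-\alpha t .$$
The component of $x'-x$ tangent to the fiber has squared length $\alpha^2(1-t^2)$. Its component along the lift of $e$ has squared length $\beta^2(2\alpha+t)^2/3$. So its normal component has squared length at most
$$2h-\alpha^2(1-t^2)-\tfrac13\beta^2(2\alpha+t)^2=h^2-\tfrac13\beta^2(\alpha-t)^2\le h^2 .$$
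Equality holds for two points of one fiber. Thus $\tau=1$, and Proposition 3.1 is proved. □

## 4 Probability Bounds

From now on $k$ is fixed and $\mathcal M$ is as in Proposition 3.2. Since $s_{d-k}/s_d\sim(d/2\pi)^{k/2}$,
$$V:=vol(\mathcal M)/s_d=O(d^{k/2}).$$
Constants $C$ depend only on $k$. Asymptotic notation refers to $d\to\infty$, and is uniform in $\mathcal M$, in $D$ and in the points involved.

For a unit vector $v\in T_p$, put $X_p(v)=\exp_p(\pi v/2)$. Let $c(p)$ be the mean of $X_p(v)$ for uniformly random $v$. On the unit sphere, $X_p$ parametrizes the equator of $p$ and $c(p)$ is the center.

Let $\mathcal E$ be the Euclidean space of pairs $y=(c,L)$, where $c\in\mathbb R^D$ and $L$ is a $D\times D$ matrix, with
$$|y|^2=|c|^2+\|L\|^2,\qquad \|L\|^2=\mathrm{tr}(L^TL)/d .$$
Define
$$\Psi(p)=(c(p),\Pi_p),\qquad\mathcal B=\Psi(\mathcal M)\subset\mathcal E .$$
The set $\mathcal B$ will play the part of the base of a sphere bundle. For orthogonal projections of rank $d$, put $\omega(\Pi,\Pi')=\|(1-\Pi')\Pi\|$. Then
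$$\omega(\Pi,\Pi')^2=1-\mathrm{tr}(\Pi\Pi')/d=\tfrac12\|\Pi-\Pi'\|^2. \tag{3}$$

We first show that every equator is nearly a round unit sphere.

**Lemma 4.1** *The map $\Psi$ is $C$-Lipschitz. For every $p$,*
$$\mathbb E|X_p(v)-c(p)-v|^2=O(\log d/d),$$
*and $c(p)=p+\nu+o(1)$ for a unit normal $\nu$ at $p$. In particular,*
$$|p-c(p)|=1+o(1),\qquad \mathrm{dist}(c(p),\mathcal M)\ge1-o(1). \tag{4}$$

PROOF: Jacobi fields satisfy $|J''|\le2|J|$. Moving $p$ while transporting $v$ in parallel shows that $c$, and hence $\Psi$, is $C$-Lipschitz for $d_{\mathcal M}$. For $|p-q|\ge\frac12$, use $|c(p)-p|\le\pi/2$ and (3). So $\Psi$ is also $C$-Lipschitz for the Euclidean distance.

By Rauch's theorem, the singular values $\sigma_1,\dots,\sigma_{d-1}$ of $dX_p$ lie in $[1,4]$. By Günther's theorem, the polar volume density at radius $t$, divided by $\sin^{d-1}t$, is nondecreasing on $(0,\pi)$. Integrating over $\pi/2<t<\pi$ gives $\mathbb E\prod\sigma_i\le2V$.

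On $[1,4]$ we have $\sigma^2-1\le11\log\sigma$. The Poincaré inequality on $S^{d-1}$ and Jensen's inequality therefore give
$$\mathrm{Var}\,X_p\le\frac{\mathbb E\sum\sigma_i^2}{d-1}\le1+\frac{11\log 2V}{d-1}.$$

Let $\gamma(t)=\exp_p(tv)$, and let $\phi(t)$ be the angle between $\gamma'(t)$ and $v$. Since $|\gamma''|\le1$, the function $\phi$ is $1$-Lipschitz, and $t-\phi(t)$ is nonnegative and nondecreasing. Thus
$$\Delta:=v\cdot(X_p-p)-1=\int_0^{\pi/2}(\cos\phi-\cos t)\,dt\ge0 .$$
Expanding the square and using $\mathbb Ev=0$, we obtain
$$\mathbb E|X_p-c(p)-v|^2+2\,\mathbb E\Delta=\mathrm{Var}\,X_p-1=O(\log d/d).$$

Now choose $v$ for which $|X_p-c(p)-v|$ and $\Delta$ are both $o(1)$. Then $\phi(t)=t+o(1)$ uniformly on $[0,\pi/2]$, so $u=\gamma'(\pi/2)$ satisfies $u\cdot v=o(1)$. The inequalities $\gamma'(t)\cdot v\ge\cos t$ and $\gamma'(t)\cdot u\ge\sin t$ force
$$\gamma'(t)=\cos t\,v+\sin t\,u+o(1).$$
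Integrating gives $c(p)=p+u+o(1)$.

Finally, $\gamma''(t)$ is normal at $\gamma(t)$, so $|\Pi_p\gamma''(t)|\le t$. It follows that $\sin t\,|\Pi_pu|\le t^2+o(1)$ for every $t$. Hence $|\Pi_pu|=o(1)$. □

To compare different equators we use a single Gaussian vector $g\in\mathbb R^D$ with covariance $I/d$. For $y=(c,L)$, write $y(g)=c+Lg$, so that $\mathbb E|y(g)|^2=|y|^2$. Put
$$r=\log d/\sqrt d .$$
We say that an event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(d^{-A})$ for every $A$.

A $1$-Lipschitz function of $g$ has variance at most $1/d$, and differs from its mean by more than $t$ with probability at most $2e^{-dt^2/2}$. So if $\|L\|_{op}\le C$, then
$$|y(g)|=|y|+o(r)\quad\text{w.o.p.} \tag{5}$$
Set
$$X_p(g)=\exp_p\Big(\frac\pi2\cdot\frac{\Pi_pg}{\max(|\Pi_pg|,1/2)}\Big).$$
This is $C$-Lipschitz in $g$, and w.o.p. it equals $X_p(v)$ for the uniform direction $v=\Pi_pg/|\Pi_pg|$. Lemma 4.1 and concentration give
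$$X_p(g)=\Psi(p)(g)+o(r)\quad\text{w.o.p. and in root mean square.} \tag{6}$$

**Lemma 4.2** *Every $r$-separated subset of $\mathcal B$ has at most $CV$ points.*

PROOF: Let the points be $\Psi(p_i)=(c_i,\Pi_i)$. It suffices to treat subsets with at most $d^k$ points, so we may use union bounds. Consider a pair $i\ne j$.

If $|c_i-c_j|\ge r/2$, test with the coordinate function in the direction of $c_i-c_j$. Otherwise $\omega(\Pi_i,\Pi_j)\ge r/2$ by (3), and we test with $x\mapsto|(1-\Pi_i)(x-c_i)|$. Both tests are $1$-Lipschitz. By (5) and (6), their values at $X_{p_i}(g)$ and at $X_{p_j}(g)$ are w.o.p. within $o(r)$ of two numbers that differ by at least $r/2$.

Hence we can keep at least half of the directions $v$ at each $p_i$, in such a way that the resulting sets of points $X_{p_i}(v)$ are mutually $r/4$ apart. For the kept directions, take the points $\exp_{p_i}(tv)$ with $\pi/2-d^{-1/2}\le t\le\pi/2$. These sets are disjoint. By Günther's theorem, each has volume at least
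$$\tfrac12s_{d-1}d^{-1/2}\cos^{d-1}(d^{-1/2})\ge s_d/C.\qquad\square$$

Fix a maximal $r$-separated set of points $b_i=\Psi(p_i)=(c_i,\Pi_i)$, $1\le i\le N$. Then
$$N=O(d^{k/2}),\qquad Nr^{k+1}=o(1). \tag{7}$$

**Lemma 4.3** *Let $x=x(g)$ be a $C$-Lipschitz map into $\mathcal M$, with mean $\bar x$. There is a point $b^*=(c^*,\Pi^*)\in\mathcal B$ such that $\Psi(x)=b^*+o(1)$ w.o.p., and*
$$\mathbb E|x-c^*|^2=1+o(1),\qquad\mathbb E|(1-\Pi^*)(x-\bar x)|^2=o(1).$$
*For $x=X_p(g)$ one has $b^*=\Psi(p)+o(1)$.*

PROOF: For some $i$, the event $|\Psi(x)-b_i|\le r$ has probability at least $1/N$. Take $b^*=b_i$. By concentration, $|\Psi(x)-b^*|=O(r)$ both w.o.p. and in root mean square. The first identity now follows from (4).

The derivative of $x$ takes values in $T_x$. The Gaussian Poincaré inequality therefore bounds the second expectation by $C\,\mathbb E\|(1-\Pi^*)\Pi_x\|^2=o(1)$.

For $x=X_p(g)$, substitute (6) in the two identities. They become $|c(p)-c^*|=o(1)$ and $\omega(\Pi_p,\Pi^*)=o(1)$. □

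## 5 The Retraction Argument

### 5.1 Two Antipodal Sections

By a union bound, we can fix one vector $g_0$ such that, for both signs and all $i,j$,
$$|(b_i-b_j)(\pm g_0)|\le(1+o(1))|b_i-b_j|,\qquad|\Pi_ig_0|=1+o(1),$$
$$X_{p_i}(\pm g_0)=b_i(\pm g_0)+o(1),\qquad\Psi(X_{p_i}(\pm g_0))=b_i+o(1).$$
Kirszbraun's theorem extends $b_i\mapsto b_i(\pm g_0)$ to a $(1+o(1))$-Lipschitz map $\mathcal E\to\mathbb R^D$. Composing with $\mathrm{pr}$ gives maps $R_\pm$ into $\mathcal M$, defined on the $(1-o(1))$-neighborhood of $\mathcal B$. On the $\frac14$-neighborhood they are $2$-Lipschitz and satisfy
$$|\Psi(R_\pm y)-y|\le C\,\mathrm{dist}(y,\mathcal B)+o(1). \tag{8}$$

Put $h_\pm=R_\pm\circ\Psi:\mathcal M\to\mathcal M$. If $b_i$ is within $r$ of $\Psi(p)$, then $h_\pm(p)=c_i\pm\Pi_ig_0+o(1)$. By (4) and the parallelogram law,
$$|p-h_+(p)|^2+|p-h_-(p)|^2=4+o(1).$$
So the open sets $O_\pm=\{p:|p-h_\pm(p)|<2\}$ cover $\mathcal M$. A chord of length less than $2$ lies in the domain of $\mathrm{pr}$. Therefore the inclusion of $O_\pm$ in $\mathcal M$ is homotopic to the restriction of $h_\pm$.

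By (7) and Theorem B, $\mathcal B$ has an open cover of multiplicity at most $k+1$ by sets of diameter $o(1)$. Its nerve $K$ has dimension at most $k$. A partition of unity, composed with $\Psi$, gives a map $\varphi:\mathcal M\to K$. Let $\iota:K\to\mathcal E$ send each vertex to a point of its set and be affine on simplices. Then $\iota\varphi=\Psi+o(1)$, and so
$$h_\pm\simeq R_\pm\circ\iota\circ\varphi. \tag{9}$$

**Proposition 5.1** *For $j<d-k$, the map $h_+^*$ is injective on $H^j(\mathcal M;\mathbb F)$. Consequently this group vanishes for $k<j<d-k$.*

PROOF: Let $a\neq0$ have degree $j$. By Poincaré duality, there is a class $a'$ of degree $d-j>k$, with coefficients twisted by the orientation, such that $a\cup a'\ne0$. By (9), $a'$ vanishes on $O_-$. If $h_+^*a=0$, then $a$ vanishes on $O_+$. Since the two sets cover $\mathcal M$, this would give $a\cup a'=0$. The second assertion follows from the first and (9). □

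### 5.2 The Base is Nearly a Manifold

Write $R=R_+$. Fix a small $\epsilon>0$, and take $d$ large in terms of $\epsilon$. From here on, the terms $o(1)$ may depend on $\epsilon$, but the constants $C$ do not.

**Lemma 5.1** *If $b,b'\in\mathcal B$ and $|b-b'|\le\epsilon$, the segment from $b$ to $b'$ lies within $C\epsilon^2$ of $\mathcal B$.*

PROOF: Let $p=Rb$ and $p'=Rb'$. By (8), we may replace $b,b'$ by $\Psi(p)=(c,\Pi)$ and $\Psi(p')=(c',\Pi')$. We then have $\|\Pi-\Pi'\|_{op}\le4\epsilon$. Let $y=(1-t)b+tb'=(c_t,L)$ be a point of the segment, and define
$$x(g)=\mathrm{pr}\big(X_p(g)+t\,[X_{p'}(g)-X_p(g)]\big),$$
where $[\,\cdot\,]$ is the radial retraction onto the ball of radius $\frac12$. This map is $C$-Lipschitz. By (5), (6), and (2) applied to a chord, it is within $C\epsilon^2$ of $y(g)$ w.o.p., hence also in root mean square. With $b^*=(c^*,\Pi^*)$ from Lemma 4.3, we get
$$|\bar x-c_t|\le C\epsilon^2,\qquad\|(1-\Pi^*)L\|\le C\epsilon^2 .$$
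We will show that $|b^*-y|\le C\epsilon^2$.

The matrix $L$ has rank at most $2d$, is within $4\epsilon$ of $\Pi$ in operator norm, and satisfies
$$L-L^2=t(1-t)(\Pi-\Pi')^2.$$
So it has a spectral projection $Q$ of rank $d$ with $\|L-Q\|\le C\epsilon^2$. Applying (3) to $Q$ and $\Pi^*$ gives $\|\Pi^*-L\|\le C\epsilon^2$. We also obtain $\mathrm{Var}\,x\ge1-C\epsilon^2$.

It remains to bound $a=|\bar x-c^*|$. Lemma 4.3 gives $\mathrm{Var}\,x=1-a^2+o(1)$, so $a\le C\epsilon$. We may assume $a\ge\epsilon^2$. Put $u=(\bar x-c^*)/a$.

By (2), some $z\in\mathcal M$ has $|z-\bar x|\le1-a+o(1)$. By (4), $|z-c^*|\ge1-o(1)$. Together these force $z=c^*+u+o(1)$. Again by (4), $|z-c|\ge1-o(1)$, which says that
$$u\cdot(c-c^*)\le\tfrac12|c-c^*|^2+o(1)\le C\epsilon^2 .$$
The same bound holds for $c'$, hence for $c_t$. Therefore $a=u\cdot(\bar x-c^*)\le C\epsilon^2$. □

**Lemma 5.2** *There is a number $\delta=C\epsilon^2$ such that, for each $b\in\mathcal B$, the set $\mathcal B\cap B_\epsilon(b)$ lies within $\delta$ of an affine $k$-plane $A_b$ through $b$.*

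PROOF: Starting from $b$, choose $k+1$ further points of $\mathcal B\cap\overline{B_\epsilon(b)}$, each as far as possible from the affine span of its predecessors. Let the distances be $\ell_1\ge\dots\ge\ell_{k+1}$. We must show that $\ell_{k+1}\le C\epsilon^2$, and we may assume it is positive.

In the Gram–Schmidt basis, the edges from $b$ form a triangular matrix. Its $i$th row has diagonal entry $\ell_i$ and all entries at most $\ell_i$ in absolute value. So the simplex they span contains a $(k+1)$-ball of radius $\ell_{k+1}/C$.

Repeated use of Lemma 5.1, with $C\epsilon$ in place of $\epsilon$, puts this simplex within $C\epsilon^2$ of $\mathcal B$. By (8), $\Psi\circ R$ maps it continuously into $\mathcal B$ and moves points by at most $C\epsilon^2$. Suppose $\ell_{k+1}/\epsilon^2$ exceeds a suitable constant. By Brouwer's theorem, the orthogonal projection of $\mathcal B$ to the span of the simplex then contains a ball of radius $\epsilon^2$. But by (7), this projection has $(k+1)$-dimensional volume $o(1)$. □

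So far $\mathcal B$ might have a boundary, or dimension less than $k$. A homology class rules out both.

**Proposition 5.2** *If $H_k(\mathcal M;\mathbb F)\ne0$, there is a smooth closed $k$-manifold $Y\subset\mathcal E$ within Hausdorff distance $C\epsilon^2$ of $\mathcal B$, with condition number at most $C/\epsilon$.*

PROOF: All coefficients are in $\mathbb F$. Let $W$ be the open $2\delta$-neighborhood of $\mathcal B$. Say that a class in $H^k(\mathcal M)$ is *carried near* $b$ if it is the pullback under $\Psi$ of a class in $H^k(W,W\setminus B_{\epsilon/8}(b))$.

*Step 1. Some nonzero class is carried near some point.* By Proposition 5.1 and (9), $\varphi^*$ is nonzero on $H^k(K)$. This group is spanned by classes supported in single open $k$-simplices. So there is a nonzero $u\in H^k(\mathcal M)$ supported on a set whose image under $\Psi$ is within $o(1)$ of a point $b\in\mathcal B$. By (8), the class $R^*u$ on $W$ is supported within $C\epsilon^2$ of $b$. Thus $h_+^*u=\Psi^*R^*u$ is carried near $b$. It is nonzero by Proposition 5.1.

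*Step 2. A class $\theta_b$ for each point.* Let $P$ be the orthogonal projection onto $A=A_b$. Let $\mathbb D\subset A$ be the closed disc of radius $\epsilon/4$ about $b$. The points of $W\cap B_{\epsilon/2}(b)$ are within $3\delta$ of $A$, so those that project into $\mathbb D$ form a closed subset of $W$. By excision, a generator of $H^k(A,A\setminus\mathbb D)\cong\mathbb F$ pulls back under $P$ to a class on $W$. Let $\theta_b\in H^k(\mathcal M)$ be its pullback under $\Psi$.

For any $t\in\mathbb D$, the generator comes from $H^k(A,A\setminus\{t\})$. This has two consequences.

- If $\theta_b\ne0$, then each $t\in\mathbb D$ is the projection of a point of $\mathcal B\cap B_{\epsilon/2}(b)$, and so lies within $\delta$ of $\mathcal B$.
- If $b'\in\mathcal B$ and $|b'-b|\le\epsilon/4$, then taking $t=Pb'$ shows that $\theta_b$ is carried near $b'$.

*Step 3. Every class carried near $b$ is a multiple of $\theta_b$.* Let $U=\Psi^{-1}(B_{\epsilon/2}(b))$, and let $Q\subset U$ be the compact set on which $P\Psi\in\mathbb D$. By excision, the class is determined by the map of pairs
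$$\Psi:(U,U\setminus Q)\to(W,W\setminus B_{\epsilon/8}(b)).$$
Straight segments give a homotopy of pairs from this map to $P\Psi$, which factors through $(A\cap W,(A\cap W)\setminus\mathbb D)$. It is therefore enough to show that the restriction
$$H^k(A,A\setminus\mathbb D)\to H^k(A\cap W,(A\cap W)\setminus\mathbb D)$$
is onto. Its cokernel embeds in $H^{k+1}(A,A')$, where $A'=(A\cap W)\cup(A\setminus\mathbb D)$. This group vanishes because $A'$ is an open subset of a $k$-plane.

Steps 1 and 3 give a point $b$ with $\theta_b\ne0$. Steps 2 and 3 then give $\theta_{b'}\neq0$ whenever $|b'-b|\le\epsilon/4$. Since $\mathcal B$ is connected, $\theta_b\ne0$ for every $b$. By Step 2 and Lemma 5.2, the sets $\mathcal B\cap B_{\epsilon/4}(b)$ and $A_b\cap B_{\epsilon/4}(b)$ are always within Hausdorff distance $2\delta$. Now apply Theorem C. □

## 6 Twisting and the Condition Number

For two points $b=(c,\Pi)$ and $b'=(c',\Pi')$ of $\mathcal B$, put $\lambda=|c-c'|$ and $\omega=\omega(\Pi,\Pi')$. These measure translation and rotation, and
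$$|b-b'|^2=\lambda^2+2\omega^2 .$$
We will show that typical points of the two spheres are at squared distance at least about $\lambda^2+\omega^2$, and that $\omega^2$ is at most about $\lambda^2/2$. These two facts produce the constant $2/\sqrt3$.

**Lemma 6.1** *If $|b-b'|\le\epsilon$, then $\omega^2\le(\frac12+C\epsilon)\lambda^2+o(1)$.*

PROOF: Write $b=\Psi(p)$ and $b'=\Psi(p')$. Let $g'$ be an independent copy of $g$, let $\vartheta=\sqrt\epsilon$, and put
$$x=X_p(g),\qquad x_\pm=X_{p'}(\cos\vartheta\,g\pm\sin\vartheta\,g').$$
The following statements hold up to errors $o(1)$, with probability tending to one.

By (6), we have $x=c+v$ and $x_\pm=c'+\cos\vartheta\,v'\pm\sin\vartheta\,w$, where $v=\Pi g$, $v'=\Pi'g$ and $w=\Pi'g'$ are unit vectors. Also $v\cdot v'=1-\omega^2$, and all other inner products between two of $v,v',w,c-c'$ vanish. Setting $h=1-(1-\omega^2)\cos\vartheta$, we find
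$$\tfrac12|x_\pm-x|^2=h+\tfrac12\lambda^2,\qquad v\cdot\Big(x-\frac{x_++x_-}2\Big)=h .$$

By (4), $x$ minimizes the distance from $c$ to $\mathcal M$ up to $o(1)$. Since geodesics have curvature at most $1$, it follows that $v$ is normal at $x$ up to $o(1)$. Conditioning on $g$ and using Lemma 4.3, we also have $|(1-\Pi_x)w|=\omega+o(1)$.

Now square (1) for the pairs $(x,x_+)$ and $(x,x_-)$, and average. The parallelogram law gives
$$h^2+\omega^2\sin^2\vartheta\le(h+\tfrac12\lambda^2)^2+o(1).$$
Here $h=\epsilon/2+O(\epsilon^2)$, $\sin^2\vartheta=\epsilon+O(\epsilon^2)$ and $\lambda\le\epsilon$. Cancel $h^2$ and divide by $\sin^2\vartheta$. □

**Lemma 6.2** *Put $\Lambda=2/\sqrt3$. There is a closed set $G\subset\mathcal M$ with $vol(G)=(1-o(1))vol(\mathcal M)$ such that, for $x,x'\in G$ with $|\Psi(x)-\Psi(x')|\le\epsilon/2$,*
$$|\Psi(x)-\Psi(x')|\le(\Lambda+C\epsilon)|x-x'|+o(1).$$

PROOF: Let $\zeta$ tend to zero sufficiently slowly. Let $G$ consist of the points $x$ for which there is an index $i$ with $|\Psi(x)-b_i|\le\zeta$ and, for all $j$,
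$$|(c_j-c_i)\cdot(x-c_i)|\le\zeta|c_j-c_i|,\qquad\Big|\,|(1-\Pi_j)(x-c_i)|-\omega(\Pi_i,\Pi_j)\Big|\le\zeta .$$
For any $p$, take $b_i$ within $r$ of $\Psi(p)$. Then (5), (6) and Lemma 4.3 show that $X_p(g)\in G$ w.o.p. The geodesic flow preserves Liouville measure, so $X_p(v)$ is uniform on $\mathcal M$ when $p$ and $v$ are uniform. This gives the volume of $G$.

Let $x,x'\in G$ have indices $i,j$, and let $\lambda,\omega$ refer to $b_i,b_j$. Put $v=x-c_i$ and $v'=x'-c_j$. Up to $o(1)$, both vectors are orthogonal to $c_i-c_j$. Moreover,
$$|v-v'|\ge|(1-\Pi_j)(v-v')|\ge\omega-2\zeta.$$
Hence $|x-x'|^2\ge\lambda^2+\omega^2-o(1)$. By Lemma 6.1,
$$\lambda^2+2\omega^2=\tfrac43(\lambda^2+\omega^2)+\tfrac23(\omega^2-\tfrac12\lambda^2)\le(\tfrac43+C\epsilon)|x-x'|^2+o(1).\qquad\square$$

PROOF OF PROPOSITION 3.2: The vanishing statement is in Proposition 5.1. Assume $H_k(\mathcal M;\mathbb F)\neq0$, and take $Y$ from Proposition 5.2.

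We first remove the additive error in Lemma 6.2, which we bound by a positive $\kappa=o(1)$. By Lemma 5.2, there is a partition of unity $\{\chi_a\}$ on $\mathcal B$ consisting of $C/\epsilon$-Lipschitz functions, subordinate to balls of radius $\epsilon/4$ with multiplicity at most $C$. Let $G_a$ be the part of $G$ that $\Psi$ maps into the $a$th ball.

On a maximal $\sqrt\kappa$-separated subset of $G_a$, the map $\Psi$ is $(\Lambda+C\epsilon+\sqrt\kappa)$-Lipschitz. Extend it from that subset to a map $F_a:\mathcal M\to\mathcal E$ with the same constant. Then $|F_a-\Psi|\le C\sqrt\kappa$ on $G_a$. Put
$$F=\Psi+\sum_a(\chi_a\circ\Psi)\,[F_a-\Psi],$$
where $[\,\cdot\,]$ is now the radial retraction onto the ball of that radius $C\sqrt\kappa$.

We have $F=\Psi+o(1)$, and $\|dF\|_{op}\le C$ almost everywhere. On $G$ we have $F=\sum(\chi_a\circ\Psi)F_a$, so $\|dF\|_{op}\le\Lambda+C\epsilon+o(1)$ almost everywhere on $G$. Approximate $F$ by a smooth map, uniformly and in $W^{1,k}$. Then compose with the nearest point projection onto $Y$, which is $(1+C\epsilon)$-Lipschitz at distance $C\epsilon^2$. The result is a smooth map $f:\mathcal M\to Y$ with
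$$|f-\Psi|\le C\epsilon^2,\qquad\int_{\mathcal M}\|df\|_{op}^k\le(\Lambda+C\epsilon)^k\,vol(\mathcal M).$$
For small $\epsilon$, this is assertion 3.

By (8), $f\circ R$ moves points of $Y$ by at most $C\epsilon^2$, so it is homotopic to the identity of $Y$. Thus $R_*[Y]$ has mod 2 intersection number one with every regular fiber of $f$. Both classes are therefore nonzero in $H_*(\mathcal M;\mathbb Z/2)$.

The map $\mathrm{pr}$ is defined on the open $1$-neighborhood of a fiber, so Theorem A gives assertion 2. The map $R$ is defined on the $(1-C\epsilon^2)$-neighborhood of $Y$, so Theorem A also gives assertion 1. □

PROOF OF THEOREM 3.2: Proposition 3.1 with $k=1$ gives the upper bound for every $d\ge2$.

Suppose that $\tau=1$, that $vol(\mathcal M)<(1-\eta)\sqrt3\pi s_{d-1}$, and that $d$ is large. By Theorem 3.1, the homology vanishes in degrees $1\le j\le d/2$ over every field. So $\mathcal M$ is orientable, and by duality it is an integral homology sphere.

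The nerve $K$ is now a graph. The image of the perfect group $\pi_1(\mathcal M)$ in the free group $\pi_1(K)$ is trivial, so $\varphi$ is null-homotopic. By (9), both $O_+$ and $O_-$ are contractible in $\mathcal M$. A manifold covered by two such open sets has free fundamental group [18], so $\pi_1(\mathcal M)$ is trivial. Hence $\mathcal M$ is a homotopy sphere, and it is homeomorphic to $S^d$ by [19]. □

## 7 Handling Small Codimension

The examples of Section 3.1 have codimension about $d$. With much less room the spheres cannot rotate, and the constant changes.

**Theorem 7.1** *If $D-d=o(d)$, the constant $(\sqrt3/2)^k$ in Theorem 3.1 can be replaced by $1$. If $D=d+1$, it can be replaced by $2^k$. The first constant is sharp when $D-d\ge2$, and the second is sharp.*

PROOF: By (3), $\omega^2\le(D-d)/d=o(1)$ for any two tangent spaces. So Lemma 6.2 holds with $\Lambda=1$, which proves the first bound. It is attained by $S^k\times S^{d-k}\subset\mathbb R^{d+2}$.

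Now let $D=d+1$. It suffices to improve the bound on $vol(Y)$ by a factor $2^k$. In Lemma 4.1, continuity of $c$ makes $\nu$ a continuous unit normal field. Let $Q$ be the set of points at distance at least $1$ from $\mathcal M$, on the side to which $\nu$ points. It contains every point $p+\nu(p)$, and its boundary consists of such points. In particular, $\partial Q$ is covered by the balls of radius $\epsilon^2/2$ about the $c_i$.

A point at distance at least $\epsilon^2$ from every $c_i$ sees each of these balls in an exponentially small fraction of directions. By (7), it can be joined to infinity by a ray that misses $\partial Q$. This applies to the points of $\mathcal M$, which are outside $Q$. So it can apply to no point of $Q$. Thus $Q$ and $c(\mathcal M)$ are within Hausdorff distance $\epsilon^2$.

Define $\rho$ to be the identity on $Q$, and put $\rho(p+t\nu(p))=p+\nu(p)$ for $|t|<1$. The signed distance to $\mathcal M$ is $1$-Lipschitz. Therefore $\rho$ is defined and continuous on the open $2$-neighborhood of $Q$, and it moves each point by at most its distance to $Q$.

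Fix one tangent projection $\Pi_1$. Send $(c,L)$ to the point of $Y$ nearest to $(\rho(c),\Pi_1)$. This map is defined on the $(2-C\epsilon^2)$-neighborhood of $Y$. It moves points of $Y$ by at most $C\epsilon^2$, so its restriction to $Y$ is homotopic to the identity. Theorem A gives $vol(Y)\ge(2-C\epsilon^2)^ks_k$, as required.

For sharpness, take the boundary of the $1$-neighborhood of a round $k$-sphere of radius $2$ in $\mathbb R^{d+1}$. It has $\tau=1$, and its volume is
$$s_k\int_{S^{d-k}}(2+v_1)^k\,dv=(2^k+o(1))\,s_ks_{d-k}.\qquad\square$$

**Remark 1** Some restriction on $d$ is needed in Theorem 3.1. For $d=2$ and $k=1$, our example has area $2\sqrt3\pi^2$. By Loewner's inequality, this is exactly the minimum among tori with $\tau=1$. But the Veronese projective plane with $\tau=1$ has the smaller area $8\pi$.

**Remark 2** The lower bounds are asymptotic. We have not computed $d_0$, and we have not shown that the examples are exact minimizers for large $d$. For $k\ge2$, sharpness is established along the arithmetic progression of dimensions in Proposition 3.1. In the other dimensions, Theorem 3.1 and the product of spheres determine the least volume up to a factor $(2/\sqrt3)^k+o(1)$.

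## References

[1] P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. Discrete Comput. Geom. 39. 2008.

[2] D. Attali, H. Dal Poz Kouřimská, C. Fillmore, I. Ghosh, A. Lieutier, E. Stephenson and M. Wintraecken. Tight bounds for the learning of homotopy à la Niyogi, Smale, and Weinberger for subsets of Euclidean spaces and of Riemannian manifolds. arXiv:2206.10485.

[3] S. Balakrishnan, A. Rinaldo, A. Singh and L. Wasserman. Tight lower bounds for homology inference. arXiv:1307.7666.

[4] M. Berger. Une borne inférieure pour le volume d'une variété riemannienne en fonction du rayon d'injectivité. Ann. Inst. Fourier 30. 1980.

[5] C. Croke. An isoembolic pinching theorem. Invent. Math. 92. 1988.

[6] K. Nagano. Volume pinching theorems for CAT(1) spaces. Amer. J. Math. 144. 2022.

[7] S.-S. Chern and R. Lashof. On the total curvature of immersed manifolds. Amer. J. Math. 79. 1957.

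[8] OpenAI. The Solomon–Yau least-volume theorem. Preprint, github.com/openai/math. 2026.

[9] D. Ferus, H. Karcher and H. F. Münzner. Cliffordalgebren und neue isoparametrische Hyperflächen. Math. Z. 177. 1981.

[10] P. M. Pu. Some inequalities in certain nonorientable Riemannian manifolds. Pacific J. Math. 2. 1952.

[11] A. Petrunin. Veronese minimizes normal curvatures. Preprint. 2024.

[12] O. Chodosh and C. Li. Immersions with small normal curvature. Preprint. 2026.

[13] H. Federer. Curvature measures. Trans. Amer. Math. Soc. 93. 1959.

[14] D. Attali, A. Lieutier and D. Salinas. Vietoris–Rips complexes also provide topologically correct reconstructions of sampled shapes. Comput. Geom. 46. 2013.

[15] E. Bombieri and L. Simon. On the Gehring link problem. In Seminar on Minimal Submanifolds, Ann. of Math. Studies 103. 1983.

[16] Y. Liokumovich, B. Lishak, A. Nabutovsky and R. Rotman. Filling metric spaces. Duke Math. J. 171. 2022.

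[17] C. Fefferman, S. Ivanov, Y. Kurylev, M. Lassas and H. Narayanan. Reconstruction and interpolation of manifolds I: The geometric Whitney problem. Found. Comput. Math. 20. 2020.

[18] R. H. Fox. On the Lusternik–Schnirelmann category. Ann. of Math. 42. 1941.

[19] S. Smale. Generalized Poincaré's conjecture in dimensions greater than four. Ann. of Math. 74. 1961.
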